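# Multi-Armed Bandits on Noisy Similarity Graphs: Minimax Regret for Any Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which the player first receives reports that pairs of arms are similar or dissimilar. The reports may be sparse or spurious, may favor clear-cut pairs, and may use different thresholds. We assume only that they are independent and depend monotonically on the difference of the mean rewards. For every such reporting mechanism, every number of arms $K$ and every horizon $T$, we determine the minimax regret up to polylogarithmic factors. One policy attains it without knowing the mechanism. For large $K$, an exact common threshold gives linear regret. Uniformly distributed thresholds give $T^{2/3}$, which becomes $T^{3/4}$ if a constant fraction of the reports is spurious. Thresholds spread over all scales give $\sqrt T$. These rates are attained in polynomial time.

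**Index Terms.** Multi-armed bandits, side information, similarity graphs, minimax regret.

## 1 Introduction

In recommendation, advertising and search, the number $K$ of options often exceeds the number $T$ of trials. An unstructured bandit problem has worst-case regret of order $\min\{T,\sqrt{KT}\}$ [2], so learning in this regime needs another source of information.

Xu, Vakili, Zhao and Swami [1] proposed a natural one. For some pairs of arms, the player is told whether the two means differ by less than a threshold $\epsilon$, but not which arm is better. These relations form part of a unit interval graph. The policies of [1] use this graph to discard arms before play begins.

Their gain depends on the instance. If all means lie within $\epsilon$ of one another, the graph gives no help in finding the best arm. The relations must also be exact. The paper closes with three open directions: revelation probabilities that depend on the difference of the means, spurious relations, and thresholds that vary between pairs. We treat all three in one model and ask when similarity information removes the dependence on $K$ for *every* vector of means.

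### 1.1 Main Results

We describe the side information by a *link*, which gives the rates of "similar" and "dissimilar" reports as monotone functions of $|\mu_i-\mu_j|$. From the link we define an effective number of arms $N(\delta)$ at each gap $\delta$. For every link, the minimax regret is

$$\min\Big\{\sqrt{KT},\ \sup_{0<\delta\le1}\min\{T\delta,\ N(\delta)/\delta\}\Big\}$$

up to polylogarithmic factors (Corollary 1). The means are arbitrary, and the second term does not involve $K$.

The lower bound holds even if the link is known. The upper bound is attained by a policy that does not know it. One version of the policy uses exhaustive search and is optimal for all links. A second version runs in polynomial time and is optimal for a class that includes links with power-law behavior. For Lipschitz links that are not too flat near zero, we also remove the logarithmic dependence on $K$ (Theorem 3).

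Suppose each pair receives $p$ reports on average and $K$ is large. The formula then has three consequences.

- **Spurious relations can change the exponent.** With uniformly distributed thresholds, any constant error rate below $1/2$ raises the regret from $T^{2/3}p^{-1/3}$ to $T^{3/4}p^{-1/4}$.
- **Imprecise thresholds can help.** A fixed exact threshold gives linear regret. The same threshold applied to a difference measured with Gaussian noise gives $T^{5/6}p^{-1/6}$.
- **There is a best possible rate.** No link beats $\sqrt{T/p}$. Thresholds spread over all scales attain this rate, even with spurious reports.

### 1.2 Related Work

The closest work is [1]. General policies for structured bandits [3], [4] are optimal as $T\to\infty$ with $K$ fixed. Exploiting structure at short horizons, without terms linear in $K$, is raised as a problem in [4]. Similar arms have also been studied with graph feedback [9] and with adversarial losses [10].

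Lipschitz bandits have regret about $T^{(\alpha+1)/(\alpha+2)}$ in zooming dimension $\alpha$ when the metric is given [5]. Taxonomy bandits replace the metric by a given tree [6]. The same exponents appear here, with $\alpha$ determined by the noise in the reports. In continuum-armed bandits, adapting to unknown smoothness has a polynomial cost [7], [8]. Adapting to an unknown link costs at most logarithmic factors.

Latent-space methods recover positions on a line from random similarities when the points are suitably spread out [11]–[13]. For arbitrary means such recovery is impossible. A large group of equal arms can reveal how far another arm is from it, but not on which side that arm lies. Our lower bound uses this ambiguity, a local form of the mirror symmetry noted in [1].

We borrow phased elimination and zooming [5], [14], the removal of large clusters first [15], Poisson sample splitting [16], and the averaging argument for lower bounds [2]. Theorem 3 compares rows of the similarity matrix, as in graphon estimation [17].

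## 2 Multi-Armed Bandits on Noisy Similarity Graphs

### 2.1 Problem Formulation

There are $K\ge2$ arms with unknown means $\mu_i\in[0,1]$, and a known horizon $T\ge2$. Rewards are independent and 1-sub-Gaussian around their means. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $\gamma$ be the smallest positive gap, and let $K(x)$ be the number of arms with $\Delta_i\le x$.

**Definition 1 (Link).** A link is a pair of functions $f_S,f_D:[0,1]\to[0,1]$ with $f_S$ non-increasing, $f_D$ non-decreasing and $f_S+f_D\le1$.

Before play, each pair $\{i,j\}$ receives a Poisson number of reports of each type $\sigma\in\{S,D\}$, with mean $f_\sigma(|\mu_i-\mu_j|)$. These counts are independent of one another and of the rewards. Sec. 4.2 treats the model with at most one report per pair.

For example, take $f_S(d)=p\mathbf 1\{d<\epsilon\}$ and $f_D=p-f_S$. Repeated reports then agree, and each relation of the unit interval graph is revealed with probability $1-e^{-p}$, as in [1].

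If $\pi_t$ is the arm played at time $t$, the regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{\pi_t}$. The expectation includes the reports. The minimax regret $R^*(K,T)$ is the infimum, over policies that know the link, of the supremum of $R(T)$ over all instances. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 2.2 Effective Number of Arms

For $0\le r\le\delta\le1$, let

$$h(r,\delta)=\sum_{\sigma\in\{S,D\}}\Big(\sqrt{f_\sigma(r)}-\sqrt{f_\sigma(\delta)}\Big)^2\le2 .$$

This quantity is non-increasing in $r$ and non-decreasing in $\delta$.

**Definition 2 (Effective number of arms).** For $a\ge1$, let

$$N_a(\delta)=\inf_{0<r\le\delta}\frac{(\delta/r)^a}{h(r,\delta)}\in[\tfrac12,\infty].$$

Write $N=N_1$ and $\rho(T)=\sup_{0<\delta\le1}\min\{T\delta,N(\delta)/\delta\}$.

About $1/h(r,\delta)$ pairs are needed to tell distance $r$ from distance $\delta$. If an interval of length $\delta$ holds many more than $N(\delta)$ arms, then some subinterval of length $r$ holds enough arms for this test.

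## 3 Similarity Covering and Elimination

Our policy, SCE, maintains a set $\mathcal R$ of active arms, initially all arms. It repeatedly makes a two-step *call*. The first step covers $\mathcal R$ by a few arms. The second plays these arms and eliminates others.

Let $J=\lceil\log_2T\rceil$, $\lambda=10\ln(KT)$ and $M=6(J+1)^4$. Each report is assigned independently and uniformly to one of $M$ batches. By Poisson thinning, the batches are independent. Every call uses three unused batches, which it numbers 1, 2, 3.

A call has a report type $\sigma$, an accuracy $w$, a group size $m$ and a number of cells $L$. Put $e_S=1$ and $e_D=-1$. For a set $A$ and an arm $i\notin A$, define the *score*

$$Z_b(i,A)=e_\sigma\sqrt{\text{number of type-}\sigma\text{ reports between $i$ and $A$ in batch }b}.$$

A high score suggests that $i$ is close to $A$. To *estimate an arm to accuracy $x$* means to play it $\lceil2\lambda/x^2\rceil$ times and average these rewards.

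### 3.1 Covering

The exhaustive version SCE-E and the polynomial-time version SCE-P differ only in the groups they consider.

> **SCE (Step 1): Covering**
>
> Set $W=\mathcal R$. While $|W|>8mL$, put $g=\lceil|W|/(4L)\rceil$ and do the following.
>
> 1. Form candidate groups. SCE-E takes all $m$-subsets of $W$. SCE-P draws $8mL$ arms from $W$ uniformly without replacement, estimates them to accuracy $16w/L$, sorts them by estimate, and takes all runs of $m$ consecutive arms.
> 2. Choose the candidate $A$ that maximizes the $2g$-th largest of the scores $Z_1(i,A)$, $i\in W\setminus A$.
> 3. Let $C(A)$ consist of the $g$ arms of $W\setminus A$ with the largest $Z_2(i,A)$. Remove $A\cup C(A)$ from $W$.
>
> The *probes* are the members of the chosen groups and of the final set $W$.

This step uses only the ranks of scores, so it needs no knowledge of the link.

### 3.2 Online Elimination

With unsuitable parameters, $C(A)$ may contain arms far from $A$. We therefore need an elimination rule that is valid for every link. Suppose an arm $u$ is better than every member of a set $A'$. Then an optimal arm is at least as far from each member of $A'$ as $u$ is. Hence an arm that is significantly more similar to $A'$ than $u$ is cannot be optimal.

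> **SCE (Step 2): Online Elimination**
>
> 1. Estimate every probe to accuracy $w$. Let $u$ have the largest estimate $\hat\mu_u$. Call a probe *low* if its estimate is below $\hat\mu_u-3w$.
> 2. For each chosen group $A$, let $A'$ be its low members. Delete from $\mathcal R$ every $i\in C(A)$ with $Z_3(i,A')>Z_3(u,A')+2\sqrt\lambda$.
> 3. Delete all low probes from $\mathcal R$.

Since every call is safe, the policy can try all parameters. Let $a=1$ for SCE-E and $a=4$ for SCE-P. In epoch $\ell=1,\dots,J$, the policy makes every call $(\sigma,w,m,L)$ for which $w\le1/16$ and $m,L\ge1$ are integer powers of two and

$$mL^a/w^2\le2^\ell .\tag{1}$$

Calls are made in order of decreasing $w$. An epoch has at most $2(J+1)^3$ calls, so there are enough batches. After epoch $J$ the policy plays any active arm. It stops after $T$ plays.

### 3.3 Order Optimality

**Theorem 1.** *For every link and every instance, SCE-E (with $a=1$) and SCE-P (with $a=4$) satisfy*

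$$R(T)\le1+C\log^{11}(KT)\sup_{\gamma/16\le\delta\le1}\min\Big\{T\delta,\ \frac{K(16\delta)}\delta,\ \frac{N_a(\delta)}\delta\Big\}.$$

*SCE-P runs in time polynomial in $K$, $T$ and the number of reports.*

*Proof.* See Appendix A.

**Remark 1.** If the optimal arm is unique, the middle term is at most $32\sum_{i:\Delta_i>0}1/\Delta_i$. So SCE keeps the classical gap-dependent guarantee, up to logarithmic factors, even when the reports are useless.

**Theorem 2.** *Fix a link and $\delta\in(0,1]$, and let $\tilde N=\max\{N(\delta)/\ln(eK),\,1/h(0,\delta)\}$. For every policy there is an instance with unit-variance Gaussian rewards and $\gamma\ge\delta/4$ on which*

$$R(T)\ge c\min\{T\delta,\ K/\delta,\ \tilde N/\delta\}.$$

*Proof.* See Appendix B.

**Corollary 1.** *For every link and all $K,T\ge2$,*

$$\frac{c}{\log K}\min\{\sqrt{KT},\rho(T)\}\le R^*(K,T)\le C\log^{11}(KT)\min\{\sqrt{KT},\rho(T)\}.$$

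*SCE-E attains the upper bound for all links simultaneously.*

*Proof.* The function $T\delta$ is increasing. Both $K/\delta$ and $N(\delta)/\delta=\inf_{r\le\delta}1/(r\,h(r,\delta))$ are non-increasing. Hence

$$\sup_\delta\min\Big\{T\delta,\frac K\delta,\frac{N(\delta)}\delta\Big\}=\min\Big\{\sup_\delta\min\Big\{T\delta,\frac K\delta\Big\},\ \rho(T)\Big\}.$$

Indeed, if each supremum on the right exceeds a number $v$, the smaller of two witnessing values of $\delta$ is a witness for both. Since $1/2\le\rho(T)\le T$, the right side equals $\min\{\sqrt{KT},\rho(T)\}$ and absorbs the additive 1. Now apply Theorems 1 and 2. ∎

**Remark 2.** Suppose the infimum defining $N(\delta)$ is always attained, within a factor 2, by some $r\ge\delta/\Lambda$. Then $N_4\le2\Lambda^3N$, so SCE-P is also optimal up to a factor $O(\Lambda^3)$ and logarithms.

## 4 Extensions

### 4.1 Extension to Arbitrarily Many Arms

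The factor $\log K$ in Theorem 1 matters when $K$ is extremely large. For Lipschitz links, an offline reduction removes it.

**Theorem 3.** *Suppose that, for a known type $\sigma$ and a known integer $\kappa\ge1$, the function $f_\sigma$ is $T^\kappa$-Lipschitz and $|f_\sigma(1/T)-f_\sigma(0)|\ge T^{-\kappa}$. A polynomial-time policy that knows nothing else about the link has, for every $K$,*

$$R(T)\le C_\kappa\log^{11}T\cdot\sup_{0<\delta\le1}\min\{T\delta,\ K/\delta,\ N_4(\delta)/\delta\}.$$

*Proof.* See Appendix C.

### 4.2 Extension to One Report per Pair

In the *single-report model*, each pair independently receives the report $\sigma$ with probability $f_\sigma(|\mu_i-\mu_j|)$, and otherwise receives none. This covers one fixed random threshold $\epsilon_{ij}$ for each pair.

**Theorem 4.** *In the single-report model:*

*(i) Theorem 2 holds if $f_S+f_D$ is constant or is at most $1/2$.*

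*(ii) Let $\bar N(\delta)=\sup_{\delta\le\delta'\le1}N_4(\delta')$. If the link is known, a polynomial-time policy has regret at most $\operatorname{polylog}(KT)\sup_\delta\min\{T\delta,K/\delta,\bar N(\delta)/\delta\}$.*

*Proof.* See Appendix D.

## 5 Examples

Let reports arrive at rate $p\le1$. A report on a pair at distance $d$ says "dissimilar" with probability $F(d)$ and is then reversed with probability $q\in[0,1/2)$. Thus $f_D=p(q+(1-2q)F)$ and $f_S=p-f_D$. For random thresholds, $F$ is their distribution function.

Row (d) below instead uses $f_S(d)=p(1-d/\epsilon)_+$ and $f_D(d)=p(d-\epsilon)_+$. Its reports are exact, and clearer relations are revealed more often. Throughout, $\epsilon\in(0,1)$.

| | Reports | Order of $N(\delta)$ | Rate |
|---|---|---|---|
| (a) | Common threshold, $F(d)=\mathbf 1\{d\ge\epsilon\}$ | $\infty$ if $\delta<\epsilon$, else $\delta/(p\epsilon)$ | $\epsilon T+1/(p\epsilon)$ |
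| (b) | Uniform thresholds, $F(d)=d$, $q=0$ | $1/(p\delta)$ | $T^{2/3}p^{-1/3}$ |
| (c) | Uniform thresholds, $q>0$ | $1/(p\delta^2)$ | $T^{3/4}p^{-1/4}$ |
| (d) | Distance-dependent revelation | $1/(p\delta^2)$ | $T^{3/4}p^{-1/4}$ |
| (e) | $F(d)=\mathbb P(\lvert d+\xi\rvert\ge\epsilon)$, $\xi$ centered Gaussian | $1/(p\delta^4)$ | $T^{5/6}p^{-1/6}$ |
| (f) | Thresholds on all scales, $F(d)=1/\ln(e/d)$ | $1/p$, up to logarithms | $\sqrt{T/p}$ |

**Corollary 2.** *In each row, let $V$ be the minimum of $T$, $\sqrt{KT}$ and the listed rate. Then $R^*(K,T)$ equals $V$ up to polylogarithmic factors, and SCE-P attains this in rows (b)–(f). In rows (b)–(e), for all $K$,*

$$cV\le R^*(K,T)\le CV\log^{11}T .$$

*Constants may depend on $q$, and in rows (d) and (e) on $\epsilon$ and the variance of $\xi$.*

*Proof.* See Appendix E.

**Remark 3.** Every link with $f_S+f_D\le p$ has $h\le2p$. By Theorem 2, its minimax regret is at least $c\min\{T,\sqrt{KT},\sqrt{T/p}\}$. So row (f) is the best possible up to logarithms.

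**Remark 4.** By Theorem 4, rows (b)–(f) give the minimax regret up to polylogarithmic factors in the single-report model too, with $p\le1/2$ in row (d).

## 6 Conclusion

The worst-case value of monotone similarity information is determined by the function $N(\delta)$, and the player does not need to know this function. A fixed common threshold does not give sublinear regret uniformly in $K$, while the varying or noisy thresholds of Sec. 5 do.

Three questions remain. We do not know whether polynomial time suffices for every link: in row (a), our bound for SCE-P has $1/(p\epsilon^4)$ in place of $1/(p\epsilon)$. Our single-report policy needs to know the link. Finally, the logarithmic factors have not been optimized.

## References

[1] X. Xu, S. Vakili, Q. Zhao and A. Swami, "Multi-armed bandits on partially revealed unit interval graphs," arXiv:1802.04339.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

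[3] R. Combes, S. Magureanu and A. Proutiere, "Minimal exploration in structured stochastic bandits," *NeurIPS*, 2017.

[4] R. Degenne, H. Shao and W. M. Koolen, "Structure adaptive algorithms for stochastic bandits," *ICML*, 2020.

[5] R. Kleinberg, A. Slivkins and E. Upfal, "Multi-armed bandits in metric spaces," *STOC*, 2008.

[6] A. Slivkins, "Multi-armed bandits on implicit metric spaces," *NeurIPS*, 2011.

[7] A. Locatelli and A. Carpentier, "Adaptivity to smoothness in X-armed bandits," *COLT*, 2018.

[8] H. Hadiji, "Polynomial cost of adaptation for X-armed bandits," *NeurIPS*, 2019.

[9] H. Qi et al., "Graph feedback bandits with similar arms," arXiv:2405.11171.

[10] K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos and P. Gaillard, "Leveraging similarities in multi-armed bandits," arXiv:2606.23414.

[11] Y. Chen, S. Kannan and S. Khanna, "Near-perfect recovery in the one-dimensional latent space model," arXiv:2006.04351.

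[12] J. Janssen and A. Smith, "Reconstruction of line-embeddings of graphons," arXiv:2007.06444.

[13] C. Giraud, Y. Issartel and N. Verzelen, "Localization in 1D non-parametric latent space models from pairwise affinities," arXiv:2108.03098.

[14] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[15] N. Ailon, Y. Chen and H. Xu, "Breaking the small cluster barrier of graph clustering," *ICML*, 2013.

[16] C. Mao, A. Pananjady and M. J. Wainwright, "Towards optimal estimation of bivariate isotonic matrices with unknown permutations," *Ann. Statist.*, 2020.

[17] Y. Zhang, E. Levina and J. Zhu, "Estimating network edge probabilities by neighbourhood smoothing," *Biometrika*, 2017.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

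## Appendix A: Proof of Theorem 1

**Lemma 1.** *Let $X$ have mean $x$ and be Poisson, hypergeometric, or a sum of independent Bernoulli variables. For $y>0$, each of the events $\sqrt X\ge\sqrt x+y$ and $\sqrt X\le\sqrt x-y$ has probability at most $e^{-y^2}$.*

*Proof.* In each case $\mathbb Ee^{\theta X}\le\exp(x(e^\theta-1))$. For the hypergeometric case we use that its moment generating function is at most that of the corresponding binomial [18]. Chernoff's method bounds the tail beyond $v$ by $\exp(-[v\ln(v/x)-v+x])$. Since $\ln\sqrt{v/x}\ge1-\sqrt{x/v}$, the bracket is at least $(\sqrt v-\sqrt x)^2$. ∎

### A.1 The Good Event

For the analysis, let the policy finish all $J$ epochs. For a given call, define

$$z(i,A)=e_\sigma\Big(\frac1M\sum_{j\in A}f_\sigma(|\mu_i-\mu_j|)\Big)^{1/2},\qquad\phi(d)=e_\sigma\sqrt{\frac{mf_\sigma(d)}M}.$$

For both types, $z(i,A)$ is non-increasing in each distance $|\mu_i-\mu_j|$. Divide $[\mu^*-16w,\mu^*]$ into $L$ equal *cells*. The *fullest cell* is one that contains the most means of arms in the current set $W$.

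A call is *good* if the following conditions hold.

- **(G1)** Every estimate has its stated accuracy.
- **(G2)** For every $m$-set $A$, fewer than $m$ arms $i\notin A$ have $|Z_1(i,A)-z(i,A)|>\sqrt\lambda$.
- **(G3)** Every score computed from batch 2 or 3 is within $\sqrt\lambda$ of the corresponding value of $z$.
- **(G4)** In SCE-P, if $m\ge\lambda$ and all active gaps are at most $16w$, every draw contains at least $m$ arms of the fullest cell.

Step 1 has at most $K$ rounds. A call therefore makes at most $2K^2$ estimates, each of which fails with probability at most $2e^{-\lambda}$.

For fixed $A$, the scores of different arms are independent. Lemma 1 and a union bound over $A$ and over $m$ exceptional arms show that (G2) fails with probability at most $(2K^2e^{-\lambda})^m\le2K^2e^{-\lambda}$.

For (G3), every pair read earlier from batch 2 has an endpoint in a group that has left $W$. So the pairs read in the current round are independent of the history. Batch 3 is first read after $u$ and all sets $A'$ and $C(A)$ are fixed. Lemma 1 thus applies conditionally to each of at most $2K^2$ scores.

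For (G4), the number of drawn arms in the fullest cell is hypergeometric with mean at least $8m$. It is below $m$ with probability at most $e^{-3m}\le e^{-\lambda}$.

A call fails to be good with probability at most $11K^2e^{-\lambda}$. There are at most $2(J+1)^4\le32T^4$ calls. So all calls are good with probability at least $1-1/T$.

### A.2 One Call

**Lemma 2.** *A good call deletes no optimal arm.*

*Proof.* By (G1), every low probe $j$ satisfies

$$\mu_j<\mu_u-w,\tag{2}$$

so it is not optimal. If $i\in C(A)$ is optimal, then $\mu_i\ge\mu_u>\mu_j$ for all $j\in A'$. Hence $z(i,A')\le z(u,A')$, and (G3) shows that $i$ is kept. ∎

**Lemma 3.** *Suppose a good call starts with an optimal arm active and all active gaps at most $16w$. Suppose also that either $|\mathcal R|\le8mL$, or some $r\in(0,w]$ satisfies*

$$L\ge48w/r,\qquad m\ge\lambda,\qquad\phi(r)-\phi(w)>8\sqrt\lambda .\tag{3}$$

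*Then all active gaps are less than $7w$ after the call.*

*Proof.* We first show that every chosen group satisfies

$$z(i,A)>\phi(w)+4\sqrt\lambda\quad\text{for all }i\in C(A).\tag{4}$$

If $|\mathcal R|\le8mL$, no group is chosen. Otherwise fix a round, and let $x=16w/L\le r/3$ be the cell length.

Some candidate $A_0$ has all its means within $r$ of every point of the fullest cell. In SCE-E, take any $m$ arms of that cell. In SCE-P, (G1) and (G4) give at least $m$ drawn arms with estimates within $x$ of the cell. The arms with such estimates are consecutive in the sorted order. A run of $m$ of them has means within $2x$ of the cell, hence within $3x\le r$ of each of its points.

Every arm of the cell outside $A_0$ therefore has $z(i,A_0)\ge\phi(r)$. By (G2), at least $|W|/L-2m$ arms of $W\setminus A_0$ have $Z_1(i,A_0)\ge\phi(r)-\sqrt\lambda$. This number is at least $2g$, because $|W|>8mL$.

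By the choice of $A$, at least $2g$ arms of $W\setminus A$ have $Z_1(i,A)\ge\phi(r)-\sqrt\lambda$. By (G2), at least $2g-m\ge g$ of them have $z(i,A)\ge\phi(r)-2\sqrt\lambda$. By (G3), the $g$ largest batch-2 scores are then at least $\phi(r)-3\sqrt\lambda$. Using (G3) again, every $i\in C(A)$ has $z(i,A)\ge\phi(r)-4\sqrt\lambda$. With (3), this proves (4).

By (4), every arm of $C(A)$ is at distance less than $w$ from some member of $A$. Each active arm is a probe or lies in some $C(A)$. So some probe has gap less than $w$, and $\hat\mu_u>\mu^*-2w$. Every probe with gap at least $6w$ is therefore low.

Now let $i\in C(A)$ have gap at least $7w$. Members of $A\setminus A'$ have gap below $6w$, so they are at distance at least $w$ from $i$. By (2), members of $A'$ are at distance at least $w$ from $u$. Put $y=|A\setminus A'|f_\sigma(w)/M$. For either type, these two facts give

$$z(i,A')\ge e_\sigma\sqrt{z(i,A)^2-y},\qquad z(u,A')\le e_\sigma\sqrt{\phi(w)^2-y},$$

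and both radicands are non-negative. Subtracting the same number from two radicands can only increase the distance between their square roots. Hence

$$z(i,A')-z(u,A')\ge z(i,A)-\phi(w)>4\sqrt\lambda .$$

By (G3), arm $i$ is deleted. ∎

### A.3 Regret

Assume that all calls are good. For a power of two $w\le1/16$, let $n(w)=\min\{K(16w),N_a(w)\}$. Suppose all active gaps are at most $16w$. We claim that some call with accuracy $w$ meets the conditions of Lemma 3 and has

$$mL^a/w^2\le b(w):=C\lambda^5n(w)/w^2 .$$

If $n(w)=K(16w)$, take $L=1$ and let $m$ be the least power of two with $m\ge K(16w)$.

Otherwise choose $r$ with $(w/r)^a/h(r,w)\le2N_a(w)$, and a type $\sigma$ that contributes at least half of $h(r,w)$. Take the least powers of two with $L\ge48w/r$ and $m>128M\lambda/h(r,w)$. Then $m\ge\lambda$ and

$$\phi(r)-\phi(w)\ge\sqrt{m\,h(r,w)/(2M)}>8\sqrt\lambda .$$

The claim follows since $M\le C\lambda^4$.

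For $\ell\ge0$, let $w_\ell$ be the largest power of two $w\le1/16$ with $b(w)>2^\ell$. It exists because $n(w)\ge1/2$, and $w_0=1/16$. By (1), epoch $\ell$ contains a suitable call for each power of two $w\in(w_\ell,1/16]$. These calls occur in order of decreasing $w$. By Lemmas 2 and 3 and induction on $w$, all active gaps are at most $16w_\ell$ after epoch $\ell$.

We next count plays. Each round of Step 1 removes at least a $1/(4L)$ fraction of $W$, so there are $O(L\lambda)$ rounds and $O(mL\lambda)$ probes. Step 2 uses $O(\lambda/w^2)$ plays per probe. In SCE-P, each round uses a further $O(mL^3\lambda/w^2)$ plays. A call thus uses $O(\lambda^2mL^a/w^2)$ plays, and epoch $\ell+1$ uses $O(\lambda^52^\ell)$. The same bound, with $\ell=J$, covers the time after the last epoch.

Since $2^\ell<b(w_\ell)$, the regret in this period is at most

$$16w_\ell\min\{T,\ C\lambda^52^\ell\}\le C\lambda^{10}\min\{Tw_\ell,\ n(w_\ell)/w_\ell\}.$$

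It is zero if $16w_\ell<\gamma$. Sum over $\ell=0,\dots,J$, and add 1 for the failure event.

Finally, each call of SCE-P has at most $K$ rounds with at most $K$ candidates each. Its running time is therefore polynomial. ∎

## Appendix B: Proof of Theorem 2

Let $n=\min\{K,\lfloor\tilde N/512\rfloor\}$, and first suppose $n\ge2$. Put $x_j=(\delta/4)(1+j/n)$ for $j\le n$. In instance 0, arm $j\le n$ has mean $1/2-x_j$, and all other arms have mean $1/2$. Instance $j$ changes only the mean of arm $j$, to $1/2+x_j$. Every other arm then has gap at least $\delta/4$.

This reflection preserves the distance from arm $j$ to each of the last $K-n$ arms. Its distance to another arm $l\le n$ grows from $r_l=|j-l|\delta/(4n)$ to $x_j+x_l\le\delta$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and total variation is at most $H$. For Poisson laws with means $x,y$, we have $H^2=2-2e^{-(\sqrt x-\sqrt y)^2/2}\le(\sqrt x-\sqrt y)^2$. Definition 2 gives $h(r,\delta)\le\delta/(rN(\delta))$. So the report laws of instances 0 and $j$ satisfy

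$$H^2\le\sum_{l\le n,\ l\ne j}h(r_l,\delta)\le\min\Big\{\frac{8n\ln(eK)}{N(\delta)},\ n\,h(0,\delta)\Big\}\le\frac{8n}{\tilde N}\le\frac1{64}.\tag{5}$$

Their total variation distance is at most $1/8$.

Let $T'=\min\{T,\lceil n/(64\delta^2)\rceil\}$, and let $\tau_j(t)$ count the plays of arm $j$ up to time $t$. The first $T'$ choices depend only on the reports, the policy's own randomness and the first $T'-1$ rewards.

Pass from instance 0 to instance $j$ by changing first the reward law and then the report law. The first change has KL divergence at most $\delta^2\mathbb E_0\tau_j(T'-1)/2$. By Pinsker's inequality and (5),

$$\mathbb E_j\tau_j(T')\le\mathbb E_0\tau_j(T')+T'\Big(\frac\delta2\sqrt{\mathbb E_0\tau_j(T'-1)}+\frac18\Big).$$

Average over $j$, using concavity of the square root and $T'-1\le n/(64\delta^2)$. The average is at most $T'(1/2+1/16+1/8)\le3T'/4$. Some instance $j$ therefore has regret at least $\delta T'/16\ge c\min\{T\delta,n/\delta\}$.

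If $n<2$, then $\tilde N<1024$, and it suffices to prove the bound $c\min\{T\delta,1/\delta\}$. For $j=1,2$, let instance $j$ give arm $j$ the mean $(1+\delta)/2$, arm $3-j$ the mean $(1-\delta)/2$, and all other arms the mean $1/2$. Both instances have the same report law. Define $\mathbb E_0$ by this report law, with rewards of mean $(1-\delta)/2$ from arms 1 and 2. The calculation above then applies with $n=2$. ∎

## Appendix C: Proof of Theorem 3

Split the reports randomly into two halves. Using the first half, we find $T^{O(\kappa)}$ arms that include one of gap at most $3/T$, with probability at least $1-1/T$. We then run SCE-P on these arms with the second half. Halving the link doubles $N_4$, and the reduction adds at most 4 to the regret. Theorem 1 then gives the result.

Let $\Lambda=T^\kappa$, $B=1000\Lambda^6$ and $\eta=(\Lambda/B)^2$. Split the first half into $2B$ batches. In one batch, let $Y_{il}$ equal $4B$ if the pair $\{i,l\}$ has a report of type $\sigma$, and 0 otherwise. Its mean is $\psi(|\mu_i-\mu_l|)$, where $\psi=4B(1-e^{-f_\sigma/(4B)})$. The function $\psi$ takes values in $[0,1]$, is monotone and $\Lambda$-Lipschitz, and satisfies $|\psi(1/T)-\psi(0)|\ge1/(2\Lambda)$.

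For a set $W$ of arms, put

$$D(i,j)=\frac1{|W|}\sum_{l\in W}\big(\psi(|\mu_i-\mu_l|)-\psi(|\mu_j-\mu_l|)\big)^2 .$$

From two unused batches $Y,Y'$, compute

$$\hat D(i,j)=\frac1{|W|}\sum_{l\in W\setminus\{i,j\}}(Y_{il}-Y_{jl})(Y'_{il}-Y'_{jl}).$$

The summands are independent and bounded by $16B^2$ in absolute value, and $|\mathbb E\hat D-D|\le2/|W|$. When $|W|\ge4/\eta$, Hoeffding's inequality gives $|\hat D-D|\le\eta$ for all pairs, except with probability $2|W|^2\exp(-c|W|\eta^2/B^4)$. There is $n_0=T^{O(\kappa)}$ such that this probability is at most $1/(BT)$ whenever $|W|>n_0$.

Start with $W$ equal to all arms. While $|W|>n_0$, for at most $B$ rounds, compute $\hat D$ from two unused batches. Choose $j\in W$ with the largest ball $\{i\in W:\hat D(i,j)\le2\eta\}$. Retain $j$ and remove its ball from $W$. At the end, retain up to $n_0$ arms of $W$.

Suppose all estimates are accurate. Divide $[0,1]$ into $B$ equal cells. Two arms in one cell have $D\le\eta$, so a ball contains every arm of $W$ in the cell of its center. Each round therefore empties a cell, and the loop ends with $|W|\le n_0$. The chosen ball has at least $|W|/B$ members. Since $\sqrt D$ is a pseudometric, any two of them have $D\le12\eta$.

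Some interval $I$ of length $1/(4\Lambda^2)$ contains the means of at least $|W|/(4\Lambda^2B)$ members of the ball. Let $j'$ be one of them. Suppose a member $i$ were at distance at least $1/T$ from $I$. For every $l$ with $\mu_l\in I$, the values $\psi(|\mu_i-\mu_l|)$ and $\psi(|\mu_{j'}-\mu_l|)$ would differ by at least $1/(4\Lambda)$. Then $D(i,j')\ge1/(64\Lambda^4B)>12\eta$, a contradiction.

So each chosen ball has diameter at most $3/T$ in mean reward. Every arm is within $3/T$ of a retained arm, and at most $n_0+B$ arms are retained. ∎

## Appendix D: Proof of Theorem 4

**(i)** The squared Hellinger distance for one pair is $h$ plus a term for the outcome "no report". This term vanishes if $f_S+f_D$ is constant. If $f_S+f_D\le1/2$, it is at most the sum of the squared changes of $f_S$ and $f_D$, which is at most $2h$. So Appendix B applies with 512 replaced by 1536.

**(ii)** The policy runs stages $w=2^{-5},2^{-6},\dots$. At the start of stage $w$, an optimal arm is active and all active gaps are at most $32w$. The stage assigns every active arm an estimate with error at most $4w$. It then deletes the arms whose estimates are more than $8w$ below the largest. This keeps an optimal arm and leaves gaps of at most $16w$.

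If $K\le\bar N(w)$, estimate all active arms to accuracy $w$. Otherwise do so only for the active arms that have been played before, and let $W$ be the other active arms. Choose $r$ and $\sigma$ as in Appendix A.3, with $a=4$. Put

$$m=\lceil10\lambda/h(r,w)\rceil,\qquad L=\lceil96w/r\rceil,\qquad x=32w/L\le r/3 .$$

Define $Z$, $z$ and $\phi$ using all reports, that is, with $M=1$. Then $m\ge\lambda$ and $\phi(r)-\phi(w)>2\sqrt\lambda$. While $|W|>8mL$, repeat the following.

1. Draw $8mL$ arms from $W$ uniformly, remove them from $W$, and estimate them to accuracy $x$.
2. Consider each run $A$ of $m$ consecutive drawn arms whose estimates span at most $3x$. Give every $i\in W$ with $Z(i,A)\ge\phi(r)-\sqrt\lambda$ the estimate of a member of $A$, and remove $i$ from $W$.

Finally, estimate the arms left in $W$ to accuracy $w$.

Each pair read in a round joins an arm first played in that round to an arm never played. So it has not been read before, and the runs are fixed before it is read. By Lemma 1 and a union bound, the following hold throughout with probability at least $1-1/T$: all reward estimates are accurate, all scores are within $\sqrt\lambda$ of $z$, and each draw contains $m$ arms of the fullest of the $L$ equal cells of $[\mu^*-32w,\mu^*]$.

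On this event, an arm removed in item 2 has $z(i,A)>\phi(w)$. It is within $w$ of a member of $A$, so its estimate has error at most $w+4x\le4w$.

As in Lemma 3, some run of span at most $3x$ is within $r$ of every point of the fullest cell. Each round therefore empties that cell, and there are at most $L$ rounds. The stage plays $O(mL^2)$ new arms, using $O(\lambda mL^4/w^2)$ plays.

There are $O(\log T)$ stages before time $T$. Including the arms played earlier, stage $w$ lasts at most $\operatorname{polylog}(KT)\min\{K,\bar N(w)\}/w^2$ plays. Each play costs at most $32w$, and at most $T$ are made. Summing over stages proves the bound. ∎

## Appendix E: Proof of Corollary 2

In row (a), $h(r,\delta)=2p(\sqrt{1-q}-\sqrt q)^2$ if $r<\epsilon\le\delta$, and $h(r,\delta)=0$ otherwise. This gives $N$, and Corollary 1 gives the rate.

In rows (b)–(e), put $\alpha=1,2,2,4$ respectively. We check that

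$$h(0,\delta)\le Cp\delta^\alpha\qquad\text{and}\qquad h(r,\delta)\ge cp\delta^\alpha\ \text{ for some }r\in[c\delta,\delta].\tag{6}$$

- In (b), $h(0,\delta)\le2p\delta$ and $h(\delta/4,\delta)\ge p\delta/4$.
- In (c) and (e), $f_S/p$ and $f_D/p$ are bounded away from zero, so $h(r,\delta)\asymp p(F(\delta)-F(r))^2$. In (c), $F'=1$. In (e), $F'(d)=\varphi(\epsilon-d)-\varphi(\epsilon+d)\asymp d$ on $[0,1]$, where $\varphi$ is the density of $\xi$. Take $r=\delta/2$.
- In (d), $h(0,\delta)\le p(\delta/\epsilon)^2$ for $\delta\le\epsilon$, and $h\le2p$ always. For $r=\min\{\delta,\epsilon\}/2$, we have $h(r,\delta)\ge(f_S(r)-f_S(\delta))^2/(4p)\ge p\delta^2/16$.

By (6), $N$, $N_4$, $\bar N$ and $1/h(0,\cdot)$ all have order $1/(p\delta^\alpha)$. Balancing $T\delta$ against $1/(p\delta^{\alpha+1})$ gives the rate $T^{(\alpha+1)/(\alpha+2)}p^{-1/(\alpha+2)}$. Theorem 1 gives the bound for SCE-P, and Theorem 2 gives the lower bound $cV$.

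If $p\ge1/T$ and $T$ exceeds a constant, Theorem 3 applies with $\kappa=4$ and $\sigma=S$, giving $CV\log^{11}T$. Otherwise $V\ge cT$, and this upper bound is trivial.

In row (f), $F(\delta)-F(\delta/2)\ge c/\ln^2(e/\delta)$, so $h(\delta/2,\delta)\ge cp/\ln^4(e/\delta)$. Also $h\le2p$. Hence

$$\frac1{2p}\le N(\delta)\le N_4(\delta)\le\frac{C\ln^4(e/\delta)}p .$$

Values $\delta<1/T$ contribute at most 1 to the supremum in Theorem 1. Theorems 1 and 2 now give the rate $\sqrt{T/p}$. ∎
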